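\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Rave}{R_{\rm ave}}
\newcommand{\Ropt}{R_{\eps}}
\newcommand{\TML}{T_{M_1,M_2}}
\newcommand{\TMd}{T_{M^d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jj}{\mathbf{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}

\title{Average resistance of pruned toroidal graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A two-dimensional toroidal grid with $N$ nodes has $2N$ edges, about twice as many as connectivity requires. We ask how much its average effective resistance must increase if only $(1+\eps)N$ edges are kept and all nodes stay connected. For every fixed $\eps\in(0,1]$ we prove that, on square grids whose size tends to infinity, the least possible increase is by the factor $1+\frac12\log\frac1\eps$. This factor is approached by subgraphs with many length scales. Its optimality among all subgraphs follows from a homogenization argument and a sharp inequality from quasiconformal mapping theory. The same factor holds for sides $M_1\le M_2=o(M_1\log M_1)$, whereas it drops to one when $M_1\log M_1=o(M_2)$. In each fixed dimension $d\ge3$, on large grids with equal sides, the loss is instead of order $\eps^{-1/d}$.
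\end{abstract}

\section{Introduction}

Effective resistance measures how well two nodes of a graph are connected when all the paths between them are taken into account~\cite{LP}. Its average over pairs of nodes, a normalization of the Kirchhoff index, therefore rewards redundancy: it decreases whenever an edge is added. This paper determines how much of the redundancy of a grid is needed to keep the average small.

\subsection*{Effective resistance in network design}
The average resistance is proportional to the mean square error of estimation from relative measurements~\cite{BH}, and to the steady-state disagreement in noisy consensus~\cite{BJMP}. In these applications each edge is a measurement or a communication link, and one would like to use few of them.

Several related design problems have been studied. Distributing a given total conductance over the edges is a convex problem~\cite{GBS}. Ultrasparsifiers~\cite{KMST} approximate the whole Laplacian by a subgraph with few more edges than a tree, but they may reweight those edges. Procedures that delete edges according to their resistance are considered in~\cite{LVSA}, and sparse subgraphs of the square grid that nearly preserve distances in~\cite{Ben}. Here we keep unit resistances and only allow deletions. We look for the best connected spanning subgraph of a toroidal grid with a given number of edges. To our knowledge, the asymptotic value of this optimum has not been studied.

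\subsection*{Edge removal and graph dimension}
Our starting point is the work of Rossi, Frasca and Fagnani~\cite{RFF} on complete toroidal grids. They proved that the $M\times M$ grid has average resistance asymptotic to $\frac1{2\pi}\log M$, and gave explicit bounds for unequal sides and for dimensions $d\ge3$, where the average resistance stays bounded. Zhang~\cite{Zhang} has since shown that balancing the sides lowers the average resistance at a fixed number of nodes.

Suppose now that only $(1+\eps)N$ edges may be kept, where $N$ is the number of nodes and $\eps\in(0,1]$ is fixed. For equal sides $M\to\infty$, we show that the best subgraph has average resistance
\[
\begin{cases}
\bigl(1+\tfrac12\log\tfrac1\eps+o(1)\bigr)\,\frac1{2\pi}\log M & d=2,\\[3pt]
\Theta(\eps^{-1/d}) & d\ge3,
\end{cases}
\]
where the constants in the second line depend only on $d$. The obvious two-dimensional design, which keeps all rows and a fraction $\eps$ of the columns, loses a factor $\eps^{-1/2}$. The optimal loss is only logarithmic in $1/\eps$.

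The two-dimensional result draws on the theory of composites. Nesi~\cite{Nesi} discovered that Astala's area distortion theorem~\cite{Astala} yields optimal bounds on planar effective conductivities. Such bounds, and the repeated laminations that attain them, were developed in~\cite{MN,AstNesi}. Our Lemma~\ref{lem:composite} is a bound of this type, which we derive from an inequality of Astala, Iwaniec, Prause and Saksman~\cite{AIPS}, and our construction is a lattice form of repeated lamination. Square networks with two kinds of resistors, and their relation to continuous composites, are studied in~\cite{BF,BG}. Those works prescribe the proportions of the constituents. In our problem connectivity turns the edge budget into a budget of \emph{cycles}, and the key observation is that cycles are counted exactly by the integral of the determinant of a conductivity field. We must also handle arbitrary subgraphs, which need not have an effective conductivity.

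\subsection*{Paper structure}
Section~\ref{sec:results} defines the optimization problem and states the results. Section~\ref{sec:proofs} proves them, treating in turn the two-dimensional constructions, the continuous problem, the two-dimensional lower bound, and higher dimensions. Section~\ref{sec:concl} lists what remains open.

\section{Problem statement and main results}\label{sec:results}

Let $G$ be a connected graph with $N$ nodes, whose edges are unit resistors. We write $R^G(u,v)$ for the effective resistance between $u$ and $v$ and, with the normalization of~\cite{RFF},
\[
\Rave(G)=\frac1{2N^2}\sum_{u,v}R^G(u,v).
\]

\subsection{Pruned toroidal grids}
The toroidal grid $T_{M_1,\dots,M_d}$ is the Cartesian product of cycles of lengths $M_1,\dots,M_d\ge4$. It is denoted by $\TMd$ when all lengths equal $M$. For $\eps\in(0,1]$, an \emph{$\eps$-pruning} of a toroidal grid $T$ with $N$ nodes is a connected spanning subgraph with at most $(1+\eps)N$ edges. We study
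\[
\Ropt(T)=\min\{\Rave(G): G\text{ is an $\eps$-pruning of }T\}.
\]
By Rayleigh's monotonicity law, $\Ropt(T)\ge\Rave(T)$. For the unpruned grids we use two estimates from~\cite{RFF}. If $4\le M_1\le M_2$, then
\begin{equation}\label{eq:rff2}
\begin{aligned}
\Rave(\TML)&\le\frac{\log M_2}{2\pi}+\frac{M_2}{12M_1}+1,\\
\Rave(\TML)&\ge\max\Bigl\{\frac{M_2}{12M_1}-\frac1{24},\ \frac{\log M_1}{2\pi}-\frac{M_2}{12M_1}-\frac12\Bigr\}.
\end{aligned}
\end{equation}
If $d\ge3$, then
\begin{equation}\label{eq:rffd}
\Rave(\TMd)\ge\frac1{4d}\qquad\text{and}\qquad\sup_{M\ge4}\Rave(\TMd)<\infty.
\end{equation}

\subsection{Asymptotic results}
A cycle has only $N$ edges, so nothing has to be removed when $d=1$. In dimension two, the answer is expressed by the convex decreasing function
\[
\kappa(\eps)=1+\frac12\log\frac1\eps .
\]

\begin{theorem}[Asymptotics]\label{thm:asymp}
Fix $\eps\in(0,1]$ and consider a sequence of grids $\TML$ with $4\le M_1\le M_2$ and $M_2\to\infty$.
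\begin{enumerate}[(i)]
\item If $M_2=o(M_1\log M_1)$, in particular if $M_1=M_2$, then
\[
\Ropt(\TML)\sim\kappa(\eps)\,\Rave(\TML)\sim\frac{\kappa(\eps)}{2\pi}\log M_1 .
\]
\item If $M_1\log M_1=o(M_2)$, then
\[
\Ropt(\TML)\sim\Rave(\TML)\sim\frac{M_2}{12M_1}.
\]
\end{enumerate}
\end{theorem}

Thus, on very large square grids, a doubling of the average resistance allows one to go down from $2N$ edges to about $(1+e^{-2})N\approx1.135N$, and no further.

For comparison only, recall that a periodic network with effective conductivity matrix $\sigma$ loses the factor $(\det\sigma)^{-1/2}$.
\begin{enumerate}
\item Keeping all rows and every $k$-th column gives $\eps=1/k$ and $\sigma=\diag(1,1/k)$. The loss is $\eps^{-1/2}$.
\item Keeping every $k$-th row and every $k$-th column, with the other nodes attached by trees, gives $\eps=1/k^2$ and $\sigma=I/k$. The loss is again $\eps^{-1/2}$.
\end{enumerate}
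Since $\kappa(\eps)=1+\log\eps^{-1/2}$, neither design is optimal for any $k\ge2$. At $\eps=1/100$ they lose a factor $10$, while $\kappa(\eps)\approx3.3$.

\subsection{Estimates for finite toroidal grids}
Part (i) of Theorem~\ref{thm:asymp} follows at once from~\eqref{eq:rff2} and the next result. Its upper bound holds for each pair of nodes separately.

\begin{theorem}[Torus $\TML$]\label{thm:2}
For every $\eps\in(0,1]$ and $\eta>0$ there is $C=C(\eps,\eta)$ such that the following hold for $T=\TML$ whenever $C\le M_1\le M_2$.
\begin{enumerate}[(a)]
\item Some $\eps$-pruning $G$ of $T$ satisfies
\[
R^G(u,v)\le(\kappa(\eps)+\eta)\,R^T(u,v)+C\qquad\text{for all }u,v.
\]
\item Every $\eps$-pruning $G$ of $T$ satisfies
\[
\Rave(G)\ge\frac{\kappa(\eps)-\eta}{2\pi}\log M_1 .
\]
\end{enumerate}
\end{theorem}

In higher dimensions the order of the optimum is set by the distance from a typical node to a place where its current can split.

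\begin{theorem}[Torus $\TMd$]\label{thm:d}
For every $d\ge3$ there are $c_d,C_d>0$ such that, for all $\eps\in(0,1]$ and $M\ge C_d\,\eps^{-1/d}$,
\[
c_d\,\eps^{-1/d}\le\Ropt(\TMd)\le C_d\,\eps^{-1/d}.
\]
\end{theorem}

The proof of this lower bound also works in dimension two, where it gives $\Ropt\ge\eps^{-1/2}/192$ for $1/N\le\eps\le1/4$. Hence Theorem~\ref{thm:asymp}(i) is not uniform in $\eps$: when $\eps$ is small, it describes very large grids.

\section{Resistance and flows}\label{sec:proofs}

The Laplacian spectrum of a pruned grid is not explicit, so we work with flows. A flow $j$ is an antisymmetric function on oriented edges. Its divergence at a node is the net outflow, and its energy is $\|j\|^2=\sum_e j_e^2$, each edge being counted once. By Thomson's principle~\cite[Ch.~2]{LP},
\[
R^G(u,v)=\min\{\|j\|^2:\ \dive j=\mathbf 1_u-\mathbf 1_v\}.
\]
The minimizer is the \emph{current} from $u$ to $v$. It is the drop of a potential $W$ with $\Delta W=\mathbf 1_u-\mathbf 1_v$, where $\Delta$ is the graph Laplacian.

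The \emph{core} $H$ of an $\eps$-pruning $G$ is obtained by deleting nodes of degree one, one at a time, as long as possible. Thus $G$ consists of $H$ and of trees, each attached to $H$ at one node. Either $H$ is a single node or all its degrees are at least two. Each deletion removes one node and one edge, so in both cases
\begin{equation}\label{eq:core}
\sum_{w\in H}(\deg_H w-2)^+\le2\eps N .
\end{equation}

In dimension two we draw the grid on the flat torus $\TT=\R^2/(M_1\Z\times M_2\Z)$, with the nodes at the centers of the unit squares with integer corners. The sides of these squares are called \emph{bonds}. Each edge crosses exactly one bond.

\subsection{Upper bounds for the $2$-torus $\TML$}

A function $h:\Z^2\to\R$ is the \emph{stream function} of a divergence-free flow on the infinite grid. The value of this flow on an oriented edge is the value of $h$ at the left end of the crossed bond minus its value at the right end. The flow does not use the edges across which the two values agree. We therefore look for two stream functions, one for each direction of transport, that are both constant along many bonds.

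A \emph{pattern} of period $L$ is a pair $(\psi,\cF)$, where $\psi:\Z^2\to\R^2$ and $\cF$ is a set of bonds containing no cycle, such that
\begin{itemize}
\item $\psi(x)-x$ and $\cF$ are invariant under translations by $L\Z^2$;
\item the increment $\nabla_b\psi$ along every bond $b\in\cF$ is zero.
\end{itemize}
Let $\mathcal B$ be a set of representatives of the $2L^2$ bonds modulo $L\Z^2$, and put
\[
\theta=1-\frac{|\cF\cap\mathcal B|}{L^2},\qquad
Q(\zeta)=\frac1{L^2}\sum_{b\in\mathcal B}(\zeta\cdot\nabla_b\psi)^2,\qquad
a=\frac1{2L^2}\sum_{b\in\mathcal B}|\nabla_b\psi|^2 .
\]
Note that $a=\frac12\tr Q$. The lines $x_1\in L\Z$ and $x_2\in L\Z$ form the \emph{frame}, which cuts the plane into \emph{cells}. The pattern is \emph{framed} if $\psi(x)=x$ on the frame and no bond of $\cF$ touches the frame. Replacing $L$ by a multiple preserves $\theta$, $Q$, $a$ and the property of being framed.

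\begin{lemma}\label{lem:pattern}
For every $\eps\in(0,1]$ and $\eta>0$ there is a framed pattern with $\theta<\eps$, $a<\kappa(\eps)+\eta$, and $Q(\zeta)=a|\zeta|^2$.
\end{lemma}

\begin{proof}
Let $\mathcal K\subset\R^2$ be the closure of the set of pairs $(a,\theta)$ of framed patterns. The pattern $\psi(x)=x$, $\cF=\emptyset$ shows that $(1,1)\in\mathcal K$.

\emph{Framing.} Take any pattern of period $L$ and regard it as having period $nL$. Reset $\psi(x)=x$ on the frame of period $nL$, and remove from $\cF$ the bonds touching that frame. This affects $O(n)$ of the $2n^2L^2$ bonds in a period, each by a bounded amount. Hence $a$ and $\theta$ change by $O(1/n)$, and $\mathcal K$ contains the pair of every pattern.

\emph{Stretching.} Take a framed pattern of period $L$ and an integer $k\ge1$. Define $\phi:\Z\to\Z$ by
\[
\phi(i)=\min\{i,L\}\quad(0\le i\le L+k),\qquad\phi(i+L+k)=\phi(i)+L,
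\]
and set
\[
\Phi(x)=(\phi(x_1),\phi(x_2)),\qquad\psi'=\frac{L+k}{L}\,\psi\circ\Phi .
\]
The fibers of $\Phi$ are points, segments and squares. Every bond either lies in a fiber or is mapped onto a bond. A bond lying along the frame is the image of $k+1$ bonds, and every other bond is the image of exactly one.

Let $\cF'$ consist of the bonds mapped onto bonds of $\cF$, together with a spanning tree of each fiber, chosen periodically. Contracting these trees turns $\cF'$ into $\cF$, so $\cF'$ has no cycle. Thus $(\psi',\cF')$ is a pattern of period $L+k$.

A period contains $L^2$ fibers, whose trees have $(L+k)^2-L^2$ bonds in total. Therefore $\theta'=\theta L^2/(L+k)^2$. A period of the old pattern has $2L$ bonds along the frame, and $|\nabla_b\psi|=1$ on each. Therefore
\[
a'=\frac1{2(L+k)^2}\Bigl(\frac{L+k}L\Bigr)^2\bigl(2L^2a+2Lk\bigr)=a+\frac kL .
\]
Since $L$ can be replaced by a multiple, $k/L$ can be any positive rational. By continuity,
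\begin{equation}\label{eq:step}
(a,\theta)\in\mathcal K,\ t\ge0\quad\Longrightarrow\quad\Bigl(a+t,\ \frac{\theta}{(1+t)^2}\Bigr)\in\mathcal K .
\end{equation}
Apply~\eqref{eq:step} $n$ times with $t=s/n$, starting from $(1,1)$, and let $n\to\infty$. This gives $(1+s,e^{-2s})\in\mathcal K$ for every $s\ge0$. The choice $s=\frac12\log\frac1\eps+\frac\eta2$ yields a framed pattern with $\theta<\eps$ and $a<\kappa(\eps)+\eta$.

\emph{Isotropy.} Color the cells of this pattern as a checkerboard. In each black cell, replace $\cF$ by $\tau\cF$ and $\psi$ by $\tau\circ\psi\circ\tau^{-1}$, where $\tau$ is the quarter turn about the center of the cell. The result is a framed pattern of period $2L$ with the same $a$ and $\theta$. Its quadratic form is $\frac12(Q(\zeta)+Q(\zeta^\perp))=a|\zeta|^2$.
\end{proof}

In terms of the graph, stretching separates the cells by corridors and keeps, in each corridor, only the wires that run across it. One step with wide corridors gives the coarse mesh of Section~\ref{sec:results}. The gain comes from using many steps with narrow corridors, because in~\eqref{eq:step} the losses add up while the savings multiply.

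\medskip\noindent
{\it Proof of Theorem~\ref{thm:2}(a):}
Take the pattern of Lemma~\ref{lem:pattern}. Replacing $L$ by a multiple, we may assume that $L\ge2$ and
\[
a_L:=\frac{aL}{L-1}<\kappa(\eps)+\eta .
\]
A \emph{block} is the grid graph induced by the $L^2$ nodes of a cell. Place $\lfloor M_1/L\rfloor\lfloor M_2/L\rfloor$ disjoint blocks in $T$, and obtain $G$ by deleting from each block the edges that cross $\cF$.

In the planar dual of a block, the deleted edges form a forest that avoids the outer face. They therefore contain no cut, so each block stays connected, and so does $G$. The number of edges of $G$ is at most
\[
2N-(1-\theta)(1-2L/M_1)N,
\]
which is less than $(1+\eps)N$ for large $M_1$.

For a flow $j$ on a complete block, let $q(j)$ be the least energy of a flow on the pruned block with the same divergence. This is a nonnegative quadratic form in $j$. For $\xi\in\R^2$, let $j_\xi$ be the \emph{constant} flow equal to $\xi_1$ on rightward edges and $\xi_2$ on upward edges. On a block, $\|j_\xi\|^2=L(L-1)|\xi|^2$.

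On the infinite grid, $j_\xi$ has stream function $\zeta\cdot x$ with $\zeta=(-\xi_2,\xi_1)$. The flow with stream function $\zeta\cdot\psi$ vanishes on the deleted edges. It agrees with $j_\xi$ on the edges leaving the block, because the pattern is framed. The restrictions of the two flows to the block thus have the same divergence, and
\[
q(j_\xi)\le L^2Q(\zeta)=a_L\|j_\xi\|^2 .
\]

For a general flow $j$ on the block, let $\bar j$ be its orthogonal projection on the constant flows. Let $D(j)$ be the sum of $(j_e-j_{e'})^2$ over the pairs of edges of the block that differ by a unit translation, all edges being oriented rightward or upward. The form $D$ vanishes exactly on constant flows, so $q(j-\bar j)\le C_1D(j)$ for some $C_1$ depending only on the pattern. Hence $\sqrt{q(j)}\le\sqrt{a_L}\,\|j\|+\sqrt{C_1D(j)}$, which gives
\begin{equation}\label{eq:block}
q(j)\le(\kappa(\eps)+\eta)\|j\|^2+C_2D(j),\qquad C_2=C_2(\eps,\eta).
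\end{equation}

Now let $j$ be the current from $u$ to $v\ne u$ in $T$, with potential $W$. Write $\partial_1,\partial_2$ for the forward differences on $T$. They commute with each other and with their adjoints, and $\Delta=\partial_1^*\partial_1+\partial_2^*\partial_2$. So the sum of $D(j)$ over all blocks is at most
\[
\sum_{i,k=1}^2\|\partial_i\partial_kW\|^2=\|\Delta W\|^2=2 .
\]
In each block, replace $j$ by the flow attaining $q(j)$. We obtain a flow on $G$ with divergence $\mathbf 1_u-\mathbf 1_v$. By~\eqref{eq:block} and $\kappa(\eps)\ge1$, its energy is at most $(\kappa(\eps)+\eta)R^T(u,v)+2C_2$.
\hfill$\square$

\medskip\noindent
{\it Proof of Theorem~\ref{thm:asymp}(ii):}
The assumption implies $M_2/M_1\to\infty$ and
\[
\log M_2=\log M_1+\log(M_2/M_1)=o(M_2/M_1).
\]
So~\eqref{eq:rff2} gives $\Rave(T)\sim M_2/(12M_1)$ for $T=\TML$.

Let $G$ consist of all the cycles in the second direction and $\lfloor\eps M_2\rfloor$ of the cycles in the first direction, spaced as evenly as possible. For large $M_2$ this is an $\eps$-pruning. Split the current from $u$ to $v$ in $T$ as $j_1+j_2$, according to the direction of the edges. Reroute the flow of each deleted edge through the nearest surviving translate of that edge in the second direction. The lengths of these detours, and the number of detours using any one edge, are bounded in terms of $\eps$. Therefore
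\[
\sqrt{R^G(u,v)}\le\|j_2\|+C_\eps\|j_1\|\le\sqrt{R^T(u,v)}+C_\eps\|j_1\| .
\]
Put $\alpha_h=2-2\cos(2\pi h/M_1)$ and $\beta_k=2-2\cos(2\pi k/M_2)$. Recall that $\Rave(T)=\frac1N\sum_{(h,k)\ne0}(\alpha_h+\beta_k)^{-1}$ and $\sum_{k\ne0}\beta_k^{-1}=(M_2^2-1)/12$. Parseval's identity and~\eqref{eq:rff2} give
\begin{align*}
\frac1{2N^2}\sum_{u,v}\|j_1\|^2&=\frac1N\sum_{h\ne0}\sum_k\frac{\alpha_h}{(\alpha_h+\beta_k)^2}\\
&\le\Rave(T)-\frac{M_2^2-1}{12N}\le\frac{\log M_2}{2\pi}+2 .
\end{align*}
This is $o(\Rave(T))$, so Minkowski's inequality yields $\Rave(G)\le(1+o(1))\Rave(T)$.
\hfill$\square$

\subsection{Continuous approximation}

We now prepare the lower bound. Fix $\delta\in(0,1)$, and let $\mathcal M$ be the set of measurable fields $\sigma$ of symmetric $2\times2$ matrices on $\R^2$ with $\delta I\le\sigma\le I$. We equip $\mathcal M$ with H-convergence. That is, $\sigma_n\to\sigma$ if, for every disc $B$ and every $g\in H^{-1}(B)$, the solutions $f_n\in H^1_0(B)$ of $-\dive(\sigma_n\nabla f_n)=g$ and their fluxes $\sigma_n\nabla f_n$ converge weakly to the solution and flux for $\sigma$. We use three classical facts, for which see~\cite[Ch.~1]{Allaire} and~\cite{Tartar}.
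\begin{itemize}
\item[(H1)] $\mathcal M$ is compact and metrizable, and convergence in $L^1_{\rm loc}$ implies H-convergence.
\item[(H2)] If $\Omega$ is a disc or an annulus and $g\in H^1(\Omega)$, then the minimum of $\int_\Omega\nabla f\cdot\sigma\nabla f$ over $f\in g+H^1_0(\Omega)$ is a continuous function of $\sigma$.
\item[(H3)] (Planar duality.) If $\sigma_n\to\sigma$, then $\sigma_n/\det\sigma_n$ H-converges to $\sigma/\det\sigma$. These fields belong to $\delta^{-1}\mathcal M$, so (H2) applies to them too.
\end{itemize}

We also use two theorems on planar mappings. For a $2\times2$ matrix $F$ with operator norm $|F|$, set
\[
\cE(F)=|F|^2-(1+\log|F|^2)\det F,\qquad\cE(0)=0 .
\]
\begin{itemize}
\item[(M1)] (Alessandrini and Nesi~\cite{AleNesi}.) Let $B$ be a disc, $\rho$ a bounded, measurable, uniformly elliptic field of symmetric matrices, and $A$ an invertible linear map. The map $f\in A+H^1_0(B;\R^2)$ whose components solve $\dive(\rho\nabla f^i)=0$ is a homeomorphism of $\overline B$ onto $A\overline B$.
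\item[(M2)] (Astala, Iwaniec, Prause and Saksman~\cite{AIPS}.) Let $\Omega$ be a bounded planar domain, and let $f\in\mathrm{id}+H^1_0(\Omega;\R^2)$ be a homeomorphism of $\overline\Omega$ fixing the boundary pointwise. Then $\int_\Omega\cE(Df)\ge0$.
\end{itemize}
A sense-preserving planar $H^1$ homeomorphism has $\det Df\ge0$ almost everywhere. In particular the positive part of $\cE(Df)$ is integrable.

We need (M2) for linear boundary values. A stronger statement is proved in~\cite[Cor.~8.1]{AFGKK}, but the following form can be deduced directly.

\begin{lemma}\label{lem:affine}
Let $B$ be the unit disc and $\det A=1$. If $f\in A+H^1_0(B;\R^2)$ is a homeomorphism of $\overline B$ onto $A\overline B$, then $\int_B\cE(Df)\ge0$.
\end{lemma}

\begin{proof}
The function $\cE$ is invariant under rotations on both sides, so we may assume that $A$ is a shear $A_t(x)=(x_1+tx_2,x_2)$. With $\Gamma=\diag(1,-1)$, the map $\Gamma f\Gamma$ has boundary values $A_{-t}$ and the same integral of $\cE$ as $f$. On the unit square define
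\begin{gather*}
g_n(x)=\bigl(x_1+t\,\chi_n(x_1)\dist(x_2,\tfrac1n\Z),\ x_2\bigr),\\
\chi_n(s)=\min\{1,\sqrt n\,s,\sqrt n\,(1-s)\}.
\end{gather*}
For large $n$ this is a homeomorphism fixing the boundary, with gradient bounded uniformly in $n$. The gradient equals $A_{\pm t}$ on $2n$ rectangles of total area $1-2/\sqrt n$.

Inside these rectangles choose finitely many disjoint closed discs of total area $p_n\ge1-3/\sqrt n$. On each disc, replace $g_n$ by the rescaled and translated copy of $f$ or $\Gamma f\Gamma$ with the same boundary values. The new map satisfies the assumptions of (M2), so
\[
0\le\frac{p_n}{\pi}\int_B\cE(Df)+O(n^{-1/2}).
\]
Let $n\to\infty$.
\end{proof}

Let $\Sigma=\{I,\diag(1,\delta),\diag(\delta,1)\}$. Define $X$ as the closure of
\[
\{(\sigma,\det\sigma):\ \sigma\in\mathcal M\text{ takes values in }\Sigma\}
\]
in $\mathcal M\times L^\infty(\R^2;[\delta,1])$, where the second factor has the weak* topology. Then $X$ is a compact metric space. Let $X_0$ be the set of pairs $(\sigma,\theta)\in X$ with both entries constant. It is closed by (H1).

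\begin{lemma}\label{lem:composite}
If $(\sigma,\theta)\in X_0$, then $(\det\sigma)^{-1/2}\ge\kappa(\theta)$.
\end{lemma}

\begin{proof}
Take $\Sigma$-valued fields $\sigma_n\to\sigma$ such that $\theta_n=\det\sigma_n$ converges weakly* to $\theta$. Put $\rho_n=\sigma_n/\theta_n$, $\rho=\sigma/\det\sigma$, and $A=(\det\rho)^{1/4}\rho^{-1/2}$, so that $\det A=1$. Write $\langle\cdot\rangle$ for the mean over the unit disc $B$, and let $m_n=\langle\theta_n\rangle$. Then $m_n\to\theta$.

Let $f_n$ minimize $\langle\tr(Df\,\rho_nDf^{\top})\rangle$ over $A+H^1_0(B;\R^2)$. For the constant field $\rho$ the minimizer is $A$ itself, so (H2) and (H3) give
\begin{equation}\label{eq:energy}
\langle\tr(Df_n\,\rho_nDf_n^{\top})\rangle\longrightarrow\tr(A\rho A^{\top})=2(\det\sigma)^{-1/2}.
\end{equation}
By (M1), $f_n$ is a sense-preserving homeomorphism. Its Jacobian $J$ is nonnegative, and $\langle J\rangle=\det A=1$.

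Let $s_1\ge s_2$ be the singular values of $Df_n$, so that $J=s_1s_2$. The eigenvalues of $\rho_n$ are $1$ and $1/\theta_n\ge1$, whence
\[
\tr(Df_n\,\rho_nDf_n^{\top})\ge s_1^2+\frac{s_2^2}{\theta_n}.
\]
Where $J>0$, two applications of $t\ge1+\log t$ give
\[
\frac{s_2^2}{\theta_n}+\frac{\theta_n}{m_n}
=J\Bigl(\frac{s_2}{s_1\theta_n}+\frac{\theta_n}{m_nJ}\Bigr)
\ge J\bigl(2-\log s_1^2-\log m_n\bigr).
\]
Consequently
\[
\tr(Df_n\,\rho_nDf_n^{\top})+\frac{\theta_n}{m_n}\ge\cE(Df_n)+(3-\log m_n)J,
\]
and this inequality is also true where $J=0$. Taking means and using Lemma~\ref{lem:affine}, we find that the left side of~\eqref{eq:energy} is at least $2-\log m_n=2\kappa(m_n)$.
\end{proof}

The next lemma will show that an arbitrary medium looks homogeneous around most points and at most scales. It combines the usual blow-up at Lebesgue points with the use of zoom-invariant distributions, an idea familiar from Furstenberg's work on fractals~\cite{Fur}.

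For $x\in\R^2$, $r>0$ and $\omega\in X$, define $(S_{x,r}\omega)(y)=\omega(x+ry)$. Each $S_{x,r}$ is a homeomorphism of $X$. By (H1), $S_{x,r}\omega$ is also continuous in $(x,r)$, and hence it is jointly measurable in $(x,r,\omega)$.

\begin{lemma}\label{lem:zoom}
A Borel probability measure $P$ on $X$ that is invariant under every $S_{x,r}$ is concentrated on $X_0$.
\end{lemma}

\begin{proof}
If $x$ is a Lebesgue point of $\omega$, then $S_{x,r}\omega$ tends to the constant $\omega(x)$ in $L^1_{\rm loc}$ as $r\to0$, and hence in $X$. So for every $\omega$ and almost every $x$ we have $\dist(S_{x,r}\omega,X_0)\to0$. By invariance,
\[
\int_X\dist(\omega,X_0)\ud P=\int_X\int_{[0,1]^2}\dist(S_{x,r}\omega,X_0)\ud x\ud P
\]
for all $r$. The right side tends to zero by dominated convergence.
\end{proof}

\subsection{Lower bound for the $2$-torus $\TML$}

\noindent
{\it Proof of Theorem~\ref{thm:2}(b):}
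Take any sequence of $\eps$-prunings $G$ of grids with $M_2\ge M_1\to\infty$. It suffices to prove that
\begin{equation}\label{eq:goal}
\liminf\frac{\Rave(G)}{\log M_1}\ge\frac{\kappa(\eps)}{2\pi}.
\end{equation}
We pass to a subsequence along which the lower limit is a limit. Fix $\delta\in(0,1)$ and $\Lambda>\delta^{-1/2}$.

\smallskip
\emph{Step 1: a conductivity whose determinant counts cycles.}
Let $H$ be the core of $G$. Cut each unit square along a diagonal into two right triangles, each having one vertical and one horizontal leg. If the central node has degree two in $H$, choose the diagonal so that its two edges in $H$ cross legs of different triangles. This is possible whether those edges are opposite or adjacent.

Call a triangle \emph{full} if both its legs are crossed by edges of $H$. The square of a node $w\in H$ contains exactly $(\deg_Hw-2)^+$ full triangles, and the other squares contain none. By~\eqref{eq:core}, the full triangles have total area at most $\eps N$.

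Set $\sigma_G=I$ on full triangles. On any other triangle, set $\sigma_G=\diag(1,\delta)$ if the vertical leg is crossed by an edge of $H$, and $\sigma_G=\diag(\delta,1)$ otherwise. Extended periodically, $\omega_G=(\sigma_G,\det\sigma_G)$ belongs to $X$, and
\begin{equation}\label{eq:det}
\frac1N\int_\TT\det\sigma_G\le\eps+\delta .
\end{equation}

Let $j$ be the current from $u$ to $v$ in $G$, extended by zero to the deleted edges. Define a vector field $\jj$, constant on each triangle, as follows. Its first component is the rightward current through the vertical leg, and its second is the upward current through the horizontal leg. Each bond is a leg of two triangles of area $\frac12$, so
\begin{equation}\label{eq:isometry}
\int_\TT|\jj|^2=\|j\|^2=R^G(u,v).
\end{equation}
The normal component of $\jj$ is continuous across bonds. Its jump across a diagonal integrates to the divergence of $j$ at the central node. Thus $\dive\jj=\mu_u-\mu_v$, where $\mu_w$ is the uniform probability measure on the diagonal through $w$.

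By construction, $\sigma_G\jj=\jj$ on every triangle whose legs are not crossed by a current-carrying edge outside $H$. The edges outside $H$ are bridges, so they carry current $0$ or $\pm1$. Those that carry current form at most two paths, each with an end at $u$ or $v$. By~\eqref{eq:isometry}, their total length is at most $R^G(u,v)$.

\smallskip
\emph{Step 2: annuli in series.}
For $\omega=(\sigma,\theta)\in X$, define the resistance $\cR(\omega)$ of the standard annulus by
\[
\frac1{\cR(\omega)}=\min\Bigl\{\int_{1<|z|<\Lambda}\nabla f\cdot\sigma\nabla f:\ f=1\text{ on }|z|=1,\ f=0\text{ on }|z|=\Lambda\Bigr\}.
\]
It is continuous on $X$ by (H2), and $0<\cR\le\log\Lambda/(2\pi\delta)$. Put
\[
r_0=\log^2M_1,\qquad r_1=\frac{M_1}{\log M_1},\qquad\ell=\log\frac{r_1}{r_0}\sim\log M_1,
\]
and, for $x\in\TT$,
\[
U(x)=\frac1{\log\Lambda}\int_{r_0}^{r_1}\cR(S_{x,r}\omega_G)\,\frac{\mathrm dr}r\le\frac{\ell}{2\pi\delta}.
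\]
Take $M_1$ so large that $2\Lambda r_1<M_1$ and $\ell/(\pi\delta)+2<r_0<r_1$. Suppose that $x,y\in\TT$ lie in the squares of $u,v$ and are more than $2\Lambda r_1$ apart. We claim that
\begin{equation}\label{eq:series}
R^G(u,v)\ge U(x)+U(y).
\end{equation}

This is clear if $R^G(u,v)\ge\ell/(\pi\delta)$. Otherwise, Step 1 shows that $\sigma_G\jj=\jj$ outside the discs of radius $r_0$ about $x$ and $y$. The discs of radius $\Lambda r_1$ about these points are embedded and disjoint.

For $r\in[r_0,r_1]$ let $\Omega_r=\{z:r<|z-x|<\Lambda r\}$. Transplant to $\Omega_r$ the minimizer $f$ that defines $\cR(S_{x,r}\omega_G)$, and extend it by $1$ inside and by $0$ outside. In dimension two this rescaling preserves its energy. Since $f=1$ near the support of $\mu_u$ and $f=0$ near that of $\mu_v$,
\[
1=\Bigl(\int_{\Omega_r}\jj\cdot\nabla f\Bigr)^2
\le\int_{\Omega_r}\jj\cdot\sigma_G^{-1}\jj\ \int_{\Omega_r}\nabla f\cdot\sigma_G\nabla f
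=\frac{\int_{\Omega_r}|\jj|^2}{\cR(S_{x,r}\omega_G)}.
\]
The radii $r$ for which $\Omega_r$ contains a given point have measure at most $\log\Lambda$ with respect to $\mathrm dr/r$. So $U(x)$ is at most the integral of $|\jj|^2$ over the disc of radius $\Lambda r_1$ about $x$. The same holds for $y$, and~\eqref{eq:series} follows from~\eqref{eq:isometry}.

Let $P_G$ be the law of $S_{x,r}\omega_G$ when $x$ is uniform on $\TT$ and $\log r$ is independent and uniform on $[\log r_0,\log r_1]$. For each $x$, the points $y$ excluded from~\eqref{eq:series} make up a fraction at most $4\pi\Lambda^2r_1^2/N=o(1)$ of $\TT$. Averaging~\eqref{eq:series} therefore gives
\begin{equation}\label{eq:average}
\Rave(G)\ge(1-o(1))\frac1N\int_\TT U=(1-o(1))\frac{\log M_1}{\log\Lambda}\int_X\cR\ud P_G .
\end{equation}

\smallskip
\emph{Step 3: passage to the limit.}
Since $X$ is compact, $P_G$ converges weakly along a further subsequence to a probability measure $P$. We have $S_{z,s}S_{x,r}=S_{x+rz,rs}$. For fixed $z$ and $s$, the laws of $(x+rz,rs)$ and $(x,r)$ differ in total variation by at most $|\log s|/\ell\to0$. Hence $P$ is invariant under every $S_{z,s}$, and by Lemma~\ref{lem:zoom} it is concentrated on $X_0$.

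The function $(\sigma,\theta)\mapsto\int_{[0,1]^2}\theta$ is continuous on $X$, and its mean under $P_G$ is the left side of~\eqref{eq:det}. Thus
\begin{equation}\label{eq:budget}
\int_{X_0}\theta\ud P\le\eps+\delta .
\end{equation}

For constant $\sigma\in\mathcal M$, the standard annulus contains the concentric elliptic ring $\{\delta^{-1/2}<|\sigma^{-1/2}z|<\Lambda\}$. Take the test function that is affine in $\log|\sigma^{-1/2}z|$ on this ring, equal to $1$ inside it and to $0$ outside. Its energy is $2\pi\sqrt{\det\sigma}/\log(\Lambda\sqrt\delta)$. By Lemma~\ref{lem:composite}, on $X_0$ we therefore have
\[
\cR(\sigma,\theta)\ge\frac{\log(\Lambda\sqrt\delta)}{2\pi\sqrt{\det\sigma}}\ge\frac{\log(\Lambda\sqrt\delta)}{2\pi}\,\kappa(\theta).
\]
As $\kappa$ is convex and decreasing on $(0,\infty)$, Jensen's inequality, \eqref{eq:average} and~\eqref{eq:budget} give
\[
\liminf\frac{\Rave(G)}{\log M_1}\ge\frac{\log(\Lambda\sqrt\delta)}{\log\Lambda}\cdot\frac{\kappa(\eps+\delta)}{2\pi}.
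\]
Letting $\Lambda\to\infty$ and then $\delta\to0$ proves~\eqref{eq:goal}.
\hfill$\square$

\subsection{Bounds for the $d$-torus $\TMd$}

\noindent
{\it Proof of Theorem~\ref{thm:d}:}
For the upper bound, let $L=\lceil(d/\eps)^{1/d}\rceil$ and $m=\lfloor M/L\rfloor$. If $C_d$ is large enough, then $m\ge4$. Choose a set $Y\subset\Z_M$ of $m$ points with consecutive gaps at most $2L$. The axis-parallel cycles through the points of $Y^d$ form a subdivision $K$ of $T_{m^d}$, in which each edge has become a path of length at most $2L$. The number of edges of $K$ exceeds its number of nodes by $(d-1)m^d\le\eps N$.

Join each node outside $K$ to one neighbor that is closer to $K$. This gives an $\eps$-pruning $G$ in which every node is within distance $(d+1)L$ of $Y^d$. In the vertex-transitive graph $T_{m^d}$, averaging the triangle inequality for resistances over the intermediate node shows that every effective resistance is at most $4\Rave(T_{m^d})$. Hence
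\[
R^G(u,v)\le2(d+1)L+8L\,\Rave(T_{m^d}),
\]
and~\eqref{eq:rffd} gives the upper bound.

For the lower bound, \eqref{eq:rffd} allows us to assume $\eps\le1/4$. Taking $C_d\ge1$, we also have $N\ge1/\eps$. Let $r\ge0$ be the largest integer with $(2r+1)^d\le1/(4\eps)$, so that $3(r+1)\ge(4\eps)^{-1/d}$.

Let $G$ be an $\eps$-pruning with core $H$, and let $Z$ be the set of nodes with degree at least three in $H$. By~\eqref{eq:core}, $|Z|\le2\eps N$. A ball of radius $r$ in $G$ has at most $(2r+1)^d$ nodes. So at least $N/2$ nodes $u$ are at distance more than $r$ from $Z$, and for each of them at least $N/2$ nodes $v$ are at distance more than $r$ from $u$.

Fix such a pair. The current from $u$ to $v$ is supported on the union $G'$ of $H$ and the paths joining $u$ and $v$ to $H$. Adding each path raises the degree of at most one existing node, and only by one. Hence
\[
\sum_{w\in G'\setminus Z}(\deg_{G'}w-2)^+\le2 .
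\]
For $0\le i\le r$, the ball $B_i$ of radius $i$ about $u$ in $G'$ is connected and avoids $Z$ and $v$. The number of edges of $G'$ leaving it is therefore at most
\[
\sum_{w\in B_i}\deg_{G'}w-2(|B_i|-1)\le4 .
\]
These $r+1$ sets of edges are disjoint, and each carries a net current of one. By the Cauchy--Schwarz inequality, $R^G(u,v)\ge(r+1)/4$. Summing over the pairs,
\[
\Rave(G)\ge\frac{r+1}{32}\ge\frac{(4\eps)^{-1/d}}{96}.
\]
This completes the proof.
\hfill$\square$

\section{Conclusion}\label{sec:concl}

We have determined the asymptotic trade-off between edge density and average resistance on square toroidal grids. Keeping a fixed fraction $\eps$ of the independent cycles costs the factor $1+\frac12\log\frac1\eps$. The cost disappears on sufficiently elongated grids, and it is of order $\eps^{-1/d}$ on large grids with equal sides in each dimension $d\ge3$.

Three questions remain open. Our two-dimensional lower bound uses compactness and gives no rate, so it does not identify the optimum when $\eps$ tends to zero with $N$. Theorem~\ref{thm:asymp} leaves out the window $M_2=\Theta(M_1\log M_1)$, in which longitudinal transport competes with two-dimensional spreading. Finally, for $d\ge3$ we have found only the order of magnitude of the optimum, and not its leading constant as $\eps\to0$.

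\begin{thebibliography}{99}

\bibitem{AleNesi} G.~Alessandrini and V.~Nesi. Univalent $\sigma$-harmonic mappings. \emph{Arch. Ration. Mech. Anal.}, 158:155--171, 2001.

\bibitem{Allaire} G.~Allaire. \emph{Shape Optimization by the Homogenization Method}. Springer, 2002.

\bibitem{Astala} K.~Astala. Area distortion of quasiconformal mappings. \emph{Acta Math.}, 173:37--60, 1994.

\bibitem{AFGKK} K.~Astala, D.~Faraco, A.~Guerra, A.~Koski, and J.~Kristensen. The local Burkholder functional, quasiconvexity and geometric function theory. arXiv:2309.03495, 2023.

\bibitem{AIPS} K.~Astala, T.~Iwaniec, I.~Prause, and E.~Saksman. Burkholder integrals, Morrey's problem and quasiconformal mappings. \emph{J. Amer. Math. Soc.}, 25:507--531, 2012.

\bibitem{AstNesi} K.~Astala and V.~Nesi. Composites and quasiconformal mappings: new optimal bounds in two dimensions. \emph{Calc. Var. Partial Differential Equations}, 18:335--355, 2003.

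\bibitem{BJMP} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. \emph{IEEE Trans. Automat. Control}, 57:2235--2249, 2012.

\bibitem{BH} P.~Barooah and J.~P. Hespanha. Estimation on graphs from relative measurements. \emph{IEEE Control Systems Magazine}, 27(4):57--74, 2007.

\bibitem{Ben} I.~Benjamini. Sparse additive spanners and the cost spectra of group actions. arXiv:2611.32607, 2026.

\bibitem{BF} A.~Braides and G.~A. Francfort. Bounds on the effective behaviour of a square conducting lattice. \emph{Proc. R. Soc. Lond. A}, 460:1755--1769, 2004.

\bibitem{BG} A.~Braides and A.~Gloria. Exact bounds on the effective behavior of a conducting discrete polycrystal. \emph{Multiscale Model. Simul.}, 6:1198--1216, 2008.

\bibitem{Fur} H.~Furstenberg. Ergodic fractal measures and dimension conservation. \emph{Ergodic Theory Dynam. Systems}, 28:405--422, 2008.

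\bibitem{GBS} A.~Ghosh, S.~Boyd, and A.~Saberi. Minimizing effective resistance of a graph. \emph{SIAM Rev.}, 50:37--66, 2008.

\bibitem{KMST} A.~Kolla, Y.~Makarychev, A.~Saberi, and S.-H. Teng. Subgraph sparsification and nearly optimal ultrasparsifiers. In \emph{Proc. 42nd ACM Symposium on Theory of Computing}, 2010.

\bibitem{LVSA} M.~Le Verge-Serandour, V.~Vasilev, L.~Szeimies, and K.~Alim. Efficient transport networks through edge pruning by relative resistance. arXiv:2610.13582, 2026.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MN} G.~W. Milton and V.~Nesi. Optimal G-closure bounds via stability under lamination. \emph{Arch. Ration. Mech. Anal.}, 150:191--207, 1999.

\bibitem{Nesi} V.~Nesi. Quasiconformal mappings as a tool to study certain two-dimensional G-closure problems. \emph{Arch. Ration. Mech. Anal.}, 134:17--51, 1996.

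\bibitem{RFF} W.~S. Rossi, P.~Frasca, and F.~Fagnani. Average resistance of toroidal graphs. \emph{SIAM J. Control Optim.}, 53:2541--2557, 2015. arXiv:1309.2172.

\bibitem{Tartar} L.~Tartar. \emph{The General Theory of Homogenization: A Personalized Introduction}. Springer, 2009.

\bibitem{Zhang} J.~Zhang. Extremal spanning trees in product grid graphs. arXiv:2606.24016, 2026.

\end{thebibliography}

\end{document}
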